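\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\numberwithin{equation}{section}

\newcommand{\mA}{\mathcal A}
\newcommand{\mG}{\mathcal G}
\newcommand{\mN}{\mathcal N}
\newcommand{\mW}{\mathcal W}
\newcommand{\ZZ}{\mathbb Z_3}
\newcommand{\NEXP}{\textnormal{NEXP}}
\newcommand{\edge}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title{A Dichotomy for Zero-Error Communication over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{ambiguity} of a network is the smallest list size with which a sender can reach a receiver without error, when every channel may be used arbitrarily often. For honest players, we show that routing along one path is optimal in all networks built from a given set of channels if and only if the ambiguities of these channels are powers of a single integer. We also determine exactly how small the ambiguity of a network can be if its best path has ambiguity $D$. The minimum grows like $D^{0.7878\ldots}$.

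The second part treats every set of channels that contains a perfect channel and whose ambiguities are not powers of a single integer. For each such set, deciding whether the ambiguity of a network is at least a given number is NEXP-complete. For every $\gamma>0$, it is NEXP-hard to approximate the ambiguity of a network with $m$ channels within a factor $2^{m^{1-\gamma}}$, even if the network is acyclic and nobody is corrupted. This rules out a polynomial-time formula for the ambiguity, without any complexity assumption.
\end{abstract}

\section{Introduction}

Shannon \cite{Sha56} asked what a noisy channel can transmit if no error at all is tolerated. For many channels the answer is nothing. Elias \cite{Eli88} showed that every non-trivial channel becomes useful once the receiver may answer with a list of bounded size. Wullschleger \cite{Wul04} called the smallest such size the \emph{ambiguity} of the channel, and proved that this one number decides which channels can simulate each other.

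He then asked for the ambiguity of the virtual channel between two players of an arbitrary network. With corrupted players, this question contains Dolev's problem of reliable transmission \cite{Dol82}. He gave formulas for serial and parallel concatenations, and proposed to treat a general network as the parallel concatenation of its paths. For a network $\mN$ of honest players this gives the value $R(\mN)$, the smallest product of channel ambiguities along a path. It is the list size achieved by routing.

The step from a graph to its paths is not valid. Consider the following network, in which every channel is labelled with its ambiguity:
\[
s\edge{3}u\edge{2}t,\qquad s\edge{2}v\edge{3}t,\qquad u\edge{1}v .
\]
Here $R=6$. Let $s$ send its message to $u$ and $v$, and let $u$ send its list to $v$ and $t$. The player $v$ reports to $t$ the list of $u$, together with those of its own two candidates that occur in this list. Now $t$ holds at most two possible lists and three possible reports, and it keeps the reports that are consistent with one of the lists. If these reports all name the same list, at most $3$ candidates remain. Otherwise some list is named only once, and at most $3+2=5$ remain.

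In this paper we determine when such a gain occurs and how large it can be. Fix the set $\mA$ of available channel ambiguities. Routing is optimal in all networks exactly when $\mA$ consists of powers of one integer (Theorem~\ref{thm:routing}). If all channels are allowed, the smallest ambiguity of a network with $R(\mN)=D$ is exactly $\Phi(D)$, where $\Phi(x)=1$ for $x\le1$ and $\Phi(x)=\Phi(x/2)+\Phi(x/3)$ for $x>1$ (Theorem~\ref{thm:gain}).

Our main result, in the second part, shows that the path formula has no efficient replacement. If $1\in\mA$ and routing is not always optimal, the ambiguity is $\NEXP$-hard to compute, and even to approximate within a factor $2^{m^{1-\gamma}}$, where $m$ is the number of channels (Theorem~\ref{thm:hard}). So when perfect channels are available, the problem is either a shortest path problem or complete for nondeterministic exponential time. The set $\{1,2,3\}$ is already on the hard side. We do not settle the complexity when perfect channels are unavailable.

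Earlier results of this kind concern \emph{rates}. Processing at relays is known to improve the rates of adversarial networks \cite{BKR,KK}. Single-source network error correction is as hard as multiple-unicast network coding \cite{HHLK}, and network coding is undecidable \cite{Li}. These results depend on limits on what each link can carry, whereas we allow unlimited communication. Closer to our methods is the study of relations under simple degree constraints in database theory. There, the polymatroid bound on the size of a join can be computed in polynomial time \cite{IMNP} and is tight up to a factor depending on the query \cite{ANOS}. The exact worst-case size was known to be hard to approximate unless $\mathrm{NP}=\mathrm{ZPP}$ \cite{AGM}. Our result implies that computing it is $\NEXP$-hard (Corollary~\ref{cor:join}).

\section{Definitions}

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$.

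\begin{definition}
A \emph{channel} $\mW$ assigns to every symbol of a finite input alphabet a finite non-empty set of possible outputs. Its \emph{ambiguity} $A(\mW)$ is the largest $a$ such that any $a$ inputs have a common possible output. A channel of ambiguity $1$ is called \emph{perfect}.
\end{definition}

We ignore channels in which all inputs have a common output, since they transmit nothing. We need one fact, due to Elias \cite{Eli88}; see \cite[Lemma~2]{Wul04}. For every $d$, finitely many uses of $\mW$ suffice to send one of $d$ values in such a way that the receiver obtains a list of at most $A(\mW)$ values containing it.

\begin{definition}
A \emph{network} $\mN$ is a finite directed graph without loops, with a channel on every edge. Its vertices are the \emph{players}. There is a \emph{sender} $s$, a \emph{receiver} $t\ne s$, and at least one path from $s$ to $t$. The \emph{weight} of an edge is the ambiguity of its channel, and we write $u\edge{a}v$ for an edge of weight $a$. If all weights lie in $\mA$, then $\mN$ is an \emph{$\mA$-network}.
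\end{definition}

A \emph{protocol} runs for a fixed number of rounds. In each round, every player feeds each outgoing channel a symbol determined by its \emph{view}, and an adversary chooses among the possible outputs. The view consists of the symbols received so far and, for $s$, of the message. All players follow the protocol unless we say otherwise.

\begin{definition}
The \emph{ambiguity} $A(\mN)$ is the least $L$ such that for every finite set of messages there is a protocol in which $t$ always outputs a list of at most $L$ messages containing the one sent. The \emph{routing ambiguity} $R(\mN)$ is the smallest product of the weights on a path from $s$ to $t$.
\end{definition}

Forwarding lists along a path shows that $A(\mN)\le R(\mN)$. In computational problems, a network is given as a weighted graph, and all integers are written in binary.

\section{Reduction of Networks}

We first describe the ambiguity in terms of partitions. We then derive the rules by which one network can stand in for a channel of another.

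\begin{definition}
A \emph{configuration} of $\mN$ is a finite non-empty set $\Omega$ with a partition $P_v$ for every player $v$, such that $P_s$ consists of singletons, $P_t=\{\Omega\}$, and for every edge $u\edge{a}v$, each block of $P_v$ meets at most $a$ blocks of $P_u$. Its \emph{size} is $|\Omega|$.
\end{definition}

Thus $s\edge{a}v$ says that the blocks of $P_v$ have at most $a$ elements, $v\edge{a}t$ says that $P_v$ has at most $a$ blocks, and $u\edge{1}v$ says that $P_v$ refines $P_u$. The restriction of a configuration to a non-empty subset is again a configuration.

The next lemma combines two standard ideas: the description of knowledge by partitions of the executions \cite{FHMV}, and the stabilization of such partitions under repeated communication \cite{GP}.

\begin{lemma}\label{lem:conf}
$A(\mN)$ is the largest size of a configuration of $\mN$.
\end{lemma}

\begin{proof}
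Take a configuration and a protocol with message set $\Omega$. We construct one execution for each message, such that the view of every player $v$ is the same throughout each block of $P_v$. This holds at the start. In each round, consider an edge $u\edge{a}v$ and a block of $P_v$. In the executions of this block, $u$ sends at most $a$ different symbols, so the adversary can deliver a common output. At the end $t$ has the same view in all executions, and its list contains $\Omega$. Hence $A(\mN)\ge|\Omega|$.

Conversely, let $L$ be the largest size of a configuration, and let $I$ be $L+1$ times the number of players. The protocol has $I$ phases. Initially the state of $s$ is the message, and all other states are empty. In each phase, every player sends its state over each outgoing edge using the fact of Elias, and then appends the received lists to its state. Finally $t$ outputs all messages consistent with its state.

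Suppose that $L+1$ executions with different messages give $t$ the same final state. Partition them by the state of $v$ after phase $i$, and call the partition $P_v^i$. It is refined by $P_v^{i+1}$. The total number of blocks is at most $I$, so there is an $i<I$ with $P_v^{i+1}=P_v^i$ for all $v$. For an edge $u\edge{a}v$, each block of $P_v^{i+1}$ meets at most $a$ blocks of $P_u^i$. So the $P_v^i$ form a configuration of size $L+1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:raise}
Raising the weight of one edge from $a$ to $a'$ multiplies the ambiguity by a factor between $1$ and $a'/a$.
\end{lemma}

\begin{proof}
Every old configuration remains valid. Let the edge go from $u$ to $v$, and take a new configuration. In every block of $P_v$, keep only the $a$ largest intersections with blocks of $P_u$. This keeps at least a fraction $a/a'$ of the points and gives an old configuration.
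\end{proof}

Call a network \emph{proper} if no edge enters its sender or leaves its receiver.

\begin{lemma}\label{lem:subst}
Replacing an edge $u\edge{a}v$ by a proper network $\mG$ with sender $u$, receiver $v$ and $A(\mG)=a$ does not change the ambiguity. In particular, the ambiguity of a serial concatenation of proper networks is the product of their ambiguities.
\end{lemma}

\begin{proof}
Take a configuration of the new network and a block $\beta$ of $P_v$. Choose one point from each non-empty intersection of $\beta$ with a block of $P_u$. These points carry a configuration of $\mG$, so there are at most $a$ of them, as the old edge requires.

Conversely, take a configuration of the old network and a configuration $\Omega'$ of $\mG$ of size $a$. For each block $\beta$ of $P_v$, choose a map $\beta\to\Omega'$ under which two points have the same image exactly when they lie in the same block of $P_u$. For each inner player of $\mG$, split every $\beta$ into the preimages of that player's blocks. Inside $\beta$, the partitions of all players of $\mG$, including $u$ and $v$, are now preimages from $\Omega'$. For every edge of $\mG$, each block of its head lies within one $\beta$. So all conditions hold.

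Finally, $s\edge{a}v\edge{b}t$ has ambiguity $ab$, as $b$ blocks of size $a$ show. The last claim follows by substitution.
\end{proof}

The example of the introduction is a special case of the following.

\begin{lemma}\label{lem:bridge}
Let $x\le z\le2x$ and $w\le y\le2w$ be positive integers. The network
\[
s\edge{y}u\edge{x}t,\qquad s\edge{w}v\edge{z}t,\qquad u\edge{1}v
\]
has ambiguity $xw+(z-x)(y-w)$.
\end{lemma}

\begin{proof}
A block of $P_u$ consisting of $k\ge1$ blocks of $P_v$ has size at most $\min(y,kw)\le(2w-y)+k(y-w)$. Summing gives
\[
|\Omega|\le x(2w-y)+z(y-w)=xw+(z-x)(y-w).
\]
For equality, let $P_u$ have $2x-z$ blocks of size $w$ and $z-x$ blocks of size $y$. Obtain $P_v$ by cutting each of the latter into at most two parts of size at most $w$.
\end{proof}

\section{Routing and Coding}

In this section we compare $A(\mN)$ with $R(\mN)$. For a player $v$, let $d(v)$ be the minimum of $R(\mN)$ and of the products of the weights on all paths from $v$ to $t$. Then $d(s)=R(\mN)$, $d(t)=1$, and
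\begin{equation}\label{eq:dist}
d(u)\le a\,d(v)\quad\text{for every edge }u\edge{a}v .
\end{equation}

Call a set $\mA$ of positive integers \emph{geometric} if $\mA\subseteq\{1,b,b^2,\dots\}$ for some integer $b\ge2$. By unique factorization, a set that is not geometric contains $p,q\ge2$ with $\log q/\log p$ irrational. The multiples of $\log q$ are then dense modulo $\log p$, so we can fix powers
\begin{equation}\label{eq:xz}
x=p^i,\quad z=q^j\qquad\text{with}\qquad 1<\frac zx<1+\frac1{2p}.
\end{equation}
By Lemma~\ref{lem:subst}, an edge whose weight is a power of $p$ or $q$, other than $1$, can be replaced by a path with weights in $\mA$.

\begin{theorem}\label{thm:routing}
If $\mA$ is geometric, then $A(\mN)=R(\mN)$ for all $\mA$-networks. Otherwise there are $\delta>0$ and acyclic $\mA$-networks with arbitrarily large $R(\mN)$ and $A(\mN)\le R(\mN)^{1-\delta}$.
\end{theorem}

\begin{proof}
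Let all weights be powers of $b$, and let $R(\mN)=b^k$. Take $\Omega=[b]^k$, and let $P_v$ group the words by their prefix of length $\log_b d(v)$. By \eqref{eq:dist} this is a configuration.

If $\mA$ is not geometric, take $p,x,z$ from \eqref{eq:xz} and consider
\[
s\edge{z}u\edge{px}t,\qquad s\edge{px}v\edge{z}t,\qquad u\edge{p}v .
\]
Here $R=pxz$. In a configuration of this size, $P_u$ has $px$ blocks of size $z$, and $P_v$ has $z$ blocks of size $px$. At most $pz$ pairs of blocks meet. The blocks of $P_u$ that meet more than one block of $P_v$ therefore occur in at most $2(pz-px)<z$ of these pairs. So some block of $P_v$ is a union of blocks of $P_u$, and $z$ divides $px$. This is impossible, because $p-1<px/z<p$. Hence $A<R$, and $k$ copies in series have ambiguity $A^k$ and routing ambiguity $R^k$.
\end{proof}

We now allow all weights and determine the largest possible gain. Let $\Phi(x)=1$ for $0<x\le1$ and $\Phi(x)=\Phi(x/2)+\Phi(x/3)$ for $x>1$. Its values at $1,2,\dots,10$ are $1,2,3,4,5,5,7,7,8,9$. Let $\theta=0.7878\ldots$ be the solution of $2^{-\theta}+3^{-\theta}=1$.

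\begin{theorem}\label{thm:gain}
For every integer $D\ge1$,
\[
\min\{A(\mN):R(\mN)=D\}=\Phi(D),\qquad\text{and}\qquad D^\theta\le\Phi(D)<(3D)^\theta .
\]
\end{theorem}

\begin{proof}
For a word $w$ over $\{2,3\}$, let $\pi(w)$ be the product of its letters. Let $\Gamma(x)$ be the set of words with $\pi(w)\ge x$ all of whose proper prefixes have product less than $x$. (This is a parsing tree of the kind used by Tunstall \cite{Tun}.) Splitting by the first letter gives $|\Gamma(x)|=\Phi(x)$.

Every infinite word has exactly one prefix in $\Gamma(x)$. Hence $\Phi$ is non-decreasing, and $\sum_{w\in\Gamma(x)}\pi(w)^{-\theta}=1$. Since $D\le\pi(w)<3D$ on $\Gamma(D)$, the bounds on $\Phi(D)$ follow. Moreover $\Phi(a)\le a$ for all integers $a\ge1$, by induction, because $\lceil a/2\rceil+\lceil a/3\rceil\le a$ for $a\ge2$.

Let $R(\mN)=D$. Take $\Omega=\Gamma(D)$, and let $P_v$ group the words by their prefix in $\Gamma(d(v))$. Consider an edge $u\edge{a}v$ and the block of $P_v$ with prefix $w$. It meets $\Phi(d(u)/\pi(w))$ blocks of $P_u$. As $\pi(w)\ge d(v)$, this number is at most $\Phi(a)\le a$ by \eqref{eq:dist}. Thus $A(\mN)\ge\Phi(D)$.

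To attain the bound for $D\ge2$, take the players $1,\dots,D$ with $s=D$ and $t=1$, and an edge of weight $\lceil x/y\rceil$ from $x$ to $y$ for all $x\ne y$. Then $R=D$. In any configuration, $P_y$ refines $P_x$ for $x<y$. We show by downward induction on $y$ that every block $\beta$ of $P_y$ has at most $\Phi(D/y)$ elements. The case $y=1$ then finishes the proof.

The claim is clear if $y=D$ or if $\beta$ is also a block of $P_{y+1}$. Otherwise put $y_2=\min(2y,D)$ and $y_3=\min(3y,D)$. Then $\beta$ consists of exactly two blocks of $P_{y_2}$ and of at most three blocks of $P_{y_3}$. So one of the two is a block of $P_{y_3}$, and
\[
|\beta|\le\Phi(D/y_2)+\Phi(D/y_3)=\Phi(D/y).\qedhere
\]
\end{proof}

With corrupted players, the gain over the path formula has no such limit. Let $h\ge3$. For each three-element subset of $[h]$, build a stage in which two junctions are joined by perfect channels through three relays, labelled by the three elements. Put all stages in series, followed by one edge of weight $2$. The adversary chooses $i\in[h]$ and corrupts all relays labelled $i$. Majority voting at the junctions achieves list size $2$. But every path is honest for at most two values of $i$. So $a_1=\dots=a_h=1$ is feasible in the program of \cite[Theorem~2]{Wul04}, applied to the paths, and its value is at least $h$.

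\section{Complexity of Networks}

Throughout this section, $\mA$ is a fixed set that contains $1$ and is not geometric. Small weights such as $2$ need not be available. We first show that all large weights are available approximately. We then construct hard networks in which every weight is either $1$ or very large, and in which small changes of the large weights do not matter.

\begin{lemma}\label{lem:approx}
There is a $\delta>0$ such that for every sufficiently large integer $a$ one can construct, in time polynomial in $\log a$, a proper acyclic $\mA$-network $\mG$ with
\[
a\le A(\mG)\le\bigl(1+2^{-\delta\sqrt{\log a}}\bigr)a .
\]
\end{lemma}

\begin{proof}
Take $x,z$ from \eqref{eq:xz}, and put $\alpha=z/x-1\in(0,1)$ and
\[
y_j=x^j+(z-x)^j=x^j(1+\alpha^j).
\]
We have $y_1=z$, and Lemma~\ref{lem:bridge} with $w=x^j$ and $y=y_j$ gives ambiguity $y_{j+1}$. The weight $y_j$ is used only once there. By Lemma~\ref{lem:subst}, $y_j$ is therefore the ambiguity of a proper acyclic $\mA$-network with $O(j^2)$ edges.

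Put $h=\lfloor\log_xa\rfloor$, $\kappa=x/\alpha+1$ and $J=\lfloor\sqrt{h/\kappa}\rfloor$. Start with the number $x^h$. For $j=1,\dots,J$, multiply it by $1+\alpha^j$ as often as possible without exceeding $a$. Then multiply once more by $1+\alpha^J$. The result $a'$ satisfies $a<a'\le(1+\alpha^J)a$.

Before step $j$, the missing factor is less than $x$ if $j=1$, and less than $1+\alpha^{j-1}$ otherwise. Since $(1+\alpha^j)^k\ge1+k\alpha^j$, the factor $1+\alpha^j$ is used $k_j\le\kappa$ times in total. Hence $\sum_jjk_j\le h$, and
\[
a'=x^{\,h-\sum_jjk_j}\prod_{j=1}^Jy_j^{k_j}
\]
is the ambiguity of a serial concatenation of the required size.
\end{proof}

The source of hardness is the theorem of Babai, Fortnow and Lund \cite{BFL}, in the following form; see also \cite[Chapter~11]{AB}. Every language in $\NEXP$ has a polynomial-time verifier which, on an input of length $n$, uses its random bits to compute $k$ addresses in $\{0,1\}^\ell$, where $k$ and $\ell$ are polynomial in $n$, and then reads these bits of a proof $\{0,1\}^\ell\to\{0,1\}$. For a yes-instance, some proof is always accepted. For a no-instance, every proof is accepted with probability at most $1/2$.

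We need a two-prover version with uniformly distributed questions. A \emph{game} consists of circuits for two maps $\varphi_i:\ZZ^r\to\ZZ^{m_i}$ ($i=1,2$), each taking all values equally often, and a circuit for a predicate. A \emph{strategy} is a pair of functions $f_1,f_2$ from questions to answers, which are words over $\ZZ$ of prescribed lengths. It \emph{wins} on $\rho\in\ZZ^r$ if the predicate accepts $(\rho,f_1(\varphi_1(\rho)),f_2(\varphi_2(\rho)))$. The next lemma uses the standard techniques of random lines \cite{BF,FL} and of checking one prover against another \cite{FRS}.

\begin{lemma}\label{lem:game}
For every language in $\NEXP$, an input of length $n$ can be mapped in polynomial time to a game with $r\ge m_1,m_2\ge n$ and a number $g$ with $1/\mathrm{poly}(n)\le g\le1$, as follows. For a yes-instance, some strategy always wins. For a no-instance, every strategy loses on at least a fraction $g$ of all $\rho$.
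\end{lemma}

\begin{proof}
By padding, assume that $\ell\ge n$ and that the addresses $b_1,\dots,b_k$ are always distinct. Generate the random bits by reducing a sufficiently long random ternary number modulo a power of two. A no-instance is then still rejected with probability at least $1/3$. Let $\mathbb F$ be a field of characteristic $3$ with $\ell+2\le|\mathbb F|\le3(\ell+2)$, and fix $\ell+1$ non-zero elements $\tau$ of it.

The first question consists of the randomness of the verifier and of random directions $y_1,\dots,y_k\in\mathbb F^\ell$. Its answer gives a value in $\mathbb F$ for each of the $k(\ell+1)$ points $b_j+\tau y_j$. The second question is one of these points, and its answer is one value. The point is selected with further ternary digits, so that each pair $(j,\tau)$ has probability at least $1/(3k(\ell+1))$. Both questions are uniformly distributed.

For each $j$, the predicate interpolates the values of the first answer by a polynomial in $\tau$ of degree at most $\ell$. It decodes the bit $1$ if the constant term is non-zero, and $0$ otherwise. It accepts if the verifier accepts these $k$ bits and the two answers agree at the selected point. For a yes-instance, both provers use the multilinear extension of a correct proof.

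For a no-instance, fix $f_2$. Choose an independent random direction for every address, and decode a bit for this address from $f_2$. This defines a random proof. Since the $b_j$ are distinct, the values of $f_2$ on the $k$ lines of the game decode to bits distributed like the queried bits of this proof. So they are rejected with probability at least $1/3$. In that event, the first answer is either rejected or differs from $f_2$ at some point. We can thus take $g=1/(9k(\ell+1))$.
\end{proof}

A \emph{system} is a set of variables over $\ZZ$ with constraints of the form $X-Y\ne c$, where $X,Y$ are distinct variables and $c\in\ZZ$. Adding one constant to all variables maps solutions to solutions. The following is a variant of the usual reduction to $3$-colouring.

\begin{lemma}\label{lem:system}
From a game one can construct in polynomial time a system with variables $X_0,X_1,\dots,X_r$, variables for the two questions and the two answers, and auxiliary variables, such that the following holds. An assignment to the non-auxiliary variables with $X_0=0$ extends to a solution if and only if the questions are $\varphi_1(\rho),\varphi_2(\rho)$ for $\rho=(X_1,\dots,X_r)$, and the predicate accepts $\rho$ with the given answers.
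\end{lemma}

\begin{proof}
As $X_0=0$, we can forbid any value for any other variable. To express ``$X\ne a$ or $Y\ne b$'', take new variables $U,U'$ and require
\[
U\ne2,\quad U'\ne0,\quad U\ne U',\quad U\ne X-a,\quad U'\ne Y-b+2 .
\]
If $X=a$ and $Y=b$, both new variables must be $1$, which is forbidden. If $X\ne a$ there is a solution with $U=0$, and if $Y\ne b$ there is one with $U'=2$.

A clause ``$Y_0\ne a_0$ or $Y_1\ne a_1$ or $Y_2\ne a_2$'' is expressed by a new variable $U$ and the three clauses ``$U\ne j$ or $Y_j\ne a_j$''. Every relation on three variables is a conjunction of such clauses. So we can express every gate of the circuits and prescribe their outputs.
\end{proof}

We now turn the system into a network. An edge only gives an upper bound on the number of blocks that meet, whereas we must force some sets to be disjoint and others to be almost independent. Both will follow from block sizes that do not divide each other. Put
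\[
Q=3^n,\qquad\Lambda=10\cdot3^{r+1+n},\qquad K=Q\Lambda .
\]
The network $\mN_0$ has a player $C$ with edges $s\edge{\Lambda}C\edge{Q}t$. We say that $v$ \emph{reads} $u$ if there is an edge $u\edge{1}v$. A player $v$ of \emph{type} $(k,\sigma)$ reads $C$ and has the edges
\[
s\edge{\sigma\Lambda}v\edge{kQ}t .
\]
It is meant to cut each block of $P_C$ into $k$ parts of relative size at most $\sigma$. The remaining players are as follows.

\begin{enumerate}
\item \emph{Values.} For every variable $X$ and every $c\in\ZZ$, there is a player $B_{X,c}$ of type $(2,\frac23)$.

\item \emph{Conflicts.} The conflicting pairs are $(B_{X,c},B_{X,c'})$ for $c\ne c'$, and $(B_{X,b+c},B_{Y,b})$ for every constraint $X-Y\ne c$ and every $b\in\ZZ$. Each conflicting pair $(B,B')$ has five players of its own:
\[
\begin{array}{c|ccccc}
\text{player}&T&H&H'&J&J'\\\hline
\text{type}&(3,1/3)&(2,3/5)&(5,1/5)&(3,2/5)&(5,7/30)\\
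\text{also reads}&B,B'&&H&H,B&H,B'
\end{array}
\]

\item \emph{Randomness.} For $i\in[r]$, a player $U_i$ of type $(3^r,3^{-r})$ reads all $B_{X_j,c}$ with $0\le j<i$. For every $c$, a player $M_{i,c}$ without a type reads $U_i$ and has the edges
\[
s\edge{\frac23\cdot3^{-r}\Lambda}M_{i,c}\edge{3^r}B_{X_i,c}.
\]

\item \emph{Provers.} For $i=1,2$, let $k_i=3^{m_i+1}$. A player $F_i$ of type $(k_i,1/k_i)$ reads all $B_{X,c}$ for which $X$ is $X_0$ or a variable of the $i$-th question or answer.
\end{enumerate}

The network $\mN_0$ is proper and acyclic, and it has polynomial size. Every weight is an integer that is either $1$ or at least $3^n$. Let $S$ be the number of players, and put $\lambda=g/(40S)$.

\begin{lemma}\label{lem:yes}
If some strategy always wins, then $A(\mN_0)\ge K$.
\end{lemma}

\begin{proof}
Let $P_C$ consist of $Q$ copies of $\ZZ^{r+1}\times[10\cdot3^n]$. We define the other partitions inside each copy. For a point with first component $(\xi_0,\dots,\xi_r)$, put $\rho=(\xi_1-\xi_0,\dots,\xi_r-\xi_0)$. Take a solution with $X_0=0$ for this $\rho$ and the answers of the strategy, chosen to depend on $\rho$ only, and add $\xi_0$ to all variables. Then $X_i=\xi_i$. Every variable is uniformly distributed, because $\xi_0$ is independent of $\rho$.

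The blocks of $B_{X,c}$ are $\{X=c\}$ and its complement. The player $U_i$ groups the points by $(\xi_j)_{j\ne i}$, and $M_{i,c}$ splits each of these blocks according to whether $X_i=c$. Each block of $B_{X_i,c}$ then meets exactly $3^r$ blocks of $M_{i,c}$. The player $F_i$ groups the points by $(\xi_0,\varphi_i(\rho))$. This gives $k_i$ equal blocks, on each of which $X_0$ and the $i$-th question and answer are constant.

For a conflicting pair $(B,B')$, measure sizes in units of $\Lambda/30$. The small blocks $E$ of $B$ and $E'$ of $B'$ are disjoint and have size $10$. They and the remainder $E''$ are the blocks of $T$. Let one block $H_0$ of $H$ consist of $6$ units of $E'$ and $6$ units of $E''$, and let $H'$ cut the two blocks of $H$ into parts of size $6$. The blocks of $J$ are $E$, $H_0$ and the rest, of sizes $10$, $12$ and $8$. The common refinement of $H$ and $B'$ has blocks of sizes $6,4,6,14$, and halving the last one gives $J'$. All edge conditions hold, so Lemma~\ref{lem:conf} applies.
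\end{proof}

\begin{lemma}\label{lem:no}
If $A(\mN_0)\ge(1-\lambda^4)K$, then some strategy loses on less than a fraction $g$ of all $\rho$.
\end{lemma}

\begin{proof}
Take a configuration of size at least $(1-\lambda^4)K$. Note that $\lambda<1/30$.

\medskip\noindent\emph{Step 1: Choosing a block of $P_C$.}
There are at most $Q$ blocks, each of size at most $\Lambda$. Call a block \emph{heavy} if its size is at least $(1-\lambda^2)\Lambda$. At least $(1-\lambda^2)Q$ blocks are heavy.

A player of type $(k,\sigma)$ cuts every heavy block into at least $(1-\lambda^2)k$ parts. This is clear if $k\sigma=1$. For the other types we have $(k-1)\sigma\le14/15<1-\lambda^2$, so there are even $k$ parts. The player has at most $kQ$ blocks in total. Its excess over $(1-\lambda^2)k$, summed over the heavy blocks, is therefore at most
\[
kQ-(1-\lambda^2)^2kQ\le2\lambda^2kQ .
\]
So it cuts at most $2\lambda Q$ heavy blocks into more than $(1+\lambda)k$ parts. As $2\lambda S<1-\lambda^2$, there is a heavy block $\Omega_0$ for which this happens for no player.

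Restrict all partitions to $\Omega_0$, and give a set $Z$ the measure $\mu(Z)=|Z|/\Lambda$. Then $1-\lambda\le\mu(\Omega_0)\le1$. A player of type $(k,\sigma)$ has at most $(1+\lambda)k$ blocks, each of measure at most $\sigma$. If $k\le5$, it has exactly $k$ blocks.

\medskip\noindent\emph{Step 2: Most points are solutions.}
Consider a conflicting pair $(B,B')$. The three blocks of $T$ have measures in $[\frac13-\lambda,\frac13]$. Since $T$ reads $B$ and $B'$, the smaller blocks $E(B)$ and $E(B')$ of these two players are blocks of $T$. Likewise, one block $H_0$ of $H$ consists of two blocks of $H'$, and the other of three, because four would have measure above $\frac35$. Thus $\frac25-\lambda\le\mu(H_0)\le\frac25$.

Suppose that $E(B)=E(B')=E$. The complements of $E$ and $H_0$ have measure above $\frac25$, so each consists of two of the three blocks of $J$. Hence $E$ and $H_0$ are blocks of $J$. They are distinct, since their measures differ. The third block has measure at least $\frac8{30}-\lambda$. All three have measure above $\frac7{30}$, and they are unions of blocks of $J'$, which reads $H$ and $B'$. So $J'$ has at least six blocks, a contradiction. Therefore $E(B)$ and $E(B')$ are disjoint.

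Give the variable $X$ the value $c$ on $E(B_{X,c})$. It is then undefined on a set of measure at most $3\lambda$. There are at most $S/3$ variables, so the set $\Omega_\bot$ on which some variable is undefined has measure at most $S\lambda$. At every other point the values solve the system, since a violated constraint would put the point into both sets of a conflicting pair.

\medskip\noindent\emph{Step 3: Most values of $(X_0,\dots,X_r)$ occur.}
Fix $i\in[r]$ and $c$, and put $w=3^{-r}$. Let $G$ be the larger block of $B_{X_i,c}$, so that $\mu(G)\ge\frac23-\lambda$. For a block $\beta$ of $U_i$, let $n_\beta$ be the number of blocks of $M_{i,c}$ in $\beta$ that meet $G$. The edges at $M_{i,c}$ and $U_i$ give
\[
\sum_\beta n_\beta\le3^r,\qquad\mu(G\cap\beta)\le w\min\bigl(1,\tfrac23n_\beta\bigr).
\]
It follows that
\[
\bigl(\mu(G\cap\beta)-\tfrac23w\bigr)_+\le\tfrac23wn_\beta-\mu(G\cap\beta).
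\]
Indeed, for $n_\beta\le1$ the left side is $0$ and the right side is non-negative. For $n_\beta\ge2$ the left side is at most $w/3$ and the right side at least $w/3$. The right sides sum to at most $\frac23-\mu(G)\le\lambda$. The non-negative numbers $w-\mu(\beta)$ sum to at most $(1+\lambda)-(1-\lambda)=2\lambda$. Hence
\begin{equation}\label{eq:coin}
\sum_\beta\bigl(\tfrac13\mu(\beta)-\mu(\beta\cap\{X_i=c\})\bigr)_+
=\sum_\beta\bigl(\mu(G\cap\beta)-\tfrac23\mu(\beta)\bigr)_+\le3\lambda .
\end{equation}

For $\xi\in\ZZ^{i+1}$, let $\mu(\xi)$ be the measure of $\{(X_0,\dots,X_i)=\xi\}$, and put
\[
\Delta_i=\sum_{\xi\in\ZZ^{i+1}}\bigl(3^{-i-1}-\mu(\xi)\bigr)_+ .
\]
We have $\Delta_0\le3\lambda$. For $i\ge1$ and $\xi\in\ZZ^i$,
\[
\bigl(3^{-i-1}-\mu(\xi,c)\bigr)_+\le\tfrac13\bigl(3^{-i}-\mu(\xi)\bigr)_++\bigl(\tfrac13\mu(\xi)-\mu(\xi,c)\bigr)_+ .
\]
The sets $\{(X_0,\dots,X_{i-1})=\xi\}$ are disjoint, and each is a union of blocks of $U_i$. Summing over $\xi$ and $c$ and using \eqref{eq:coin} gives $\Delta_i\le\Delta_{i-1}+9\lambda$. Thus $\Delta_r\le9(r+1)\lambda\le3S\lambda$.

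Call $\xi\in\ZZ^{r+1}$ \emph{present} if it is the value of $(X_0,\dots,X_r)$ at a point outside $\Omega_\bot$. The fraction of vectors that are not present is at most $\Delta_r+\mu(\Omega_\bot)\le4S\lambda$.

\medskip\noindent\emph{Step 4: The strategy.}
For $\xi\in\ZZ^{r+1}$, put $\rho=(\xi_1-\xi_0,\dots,\xi_r-\xi_0)$, and call $(\xi_0,\varphi_i(\rho))$ the $i$-th \emph{label} of $\xi$. Each of the $k_i$ labels belongs to equally many vectors. So at least $(1-4S\lambda)k_i$ labels occur at points outside $\Omega_\bot$.

At such a point, subtract $X_0$ from all variables. By Lemma~\ref{lem:system}, we obtain the questions $\varphi_1(\rho),\varphi_2(\rho)$ and two accepted answers. The block of $F_i$ containing the point determines both the $i$-th label and the $i$-th answer. Since $F_i$ has at most $(1+\lambda)k_i$ blocks, at most $5S\lambda k_i$ labels occur in more than one block. Let $f_i$ map every label that occurs in exactly one block to the answer of that block, and define it arbitrarily elsewhere.

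These answers are accepted for every present $\xi$ whose two labels each occur in only one block. This excludes at most a fraction $4S\lambda+10S\lambda<g$ of all $\xi$. Fixing the best value of $\xi_0$ gives the required strategy.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\mA$ be a set of positive integers that contains $1$ and is not geometric. Deciding whether $A(\mN)\ge K$, given an $\mA$-network $\mN$ and an integer $K$, is $\NEXP$-complete. For every $\gamma\in(0,1)$, it is $\NEXP$-hard to distinguish
\[
A(\mN)\ge K\qquad\text{from}\qquad A(\mN)\le K\cdot2^{-m^{1-\gamma}}
\]
for acyclic $\mA$-networks with $m$ edges.
\end{theorem}

\begin{proof}
The problem is in $\NEXP$ by Lemma~\ref{lem:conf}, since we can guess a configuration of size $K$.

For hardness, take any language in $\NEXP$ and an input of sufficiently large length $n$. Build $\mN_0$, and put $\varepsilon=\lambda^4\ge1/\mathrm{poly}(n)$. By Lemmas~\ref{lem:game}, \ref{lem:yes} and~\ref{lem:no}, we have $A(\mN_0)\ge K$ for a yes-instance and $A(\mN_0)<(1-\varepsilon)K$ for a no-instance.

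Replace every edge of weight other than $1$ by the network of Lemma~\ref{lem:approx}. This gives a proper acyclic $\mA$-network $\mN_1$ with $e\le\mathrm{poly}(n)$ edges. All replaced weights are at least $3^n$. By Lemmas~\ref{lem:raise} and~\ref{lem:subst}, the ambiguity is multiplied by a factor between $1$ and
\[
\bigl(1+2^{-\delta\sqrt n}\bigr)^{\mathrm{poly}(n)}\le1+\varepsilon/2 .
\]
So $A(\mN_1)\ge K$ for a yes-instance, and $A(\mN_1)\le(1-\varepsilon/2)K$ for a no-instance.

Finally, concatenate $k=\lceil(2e/\varepsilon)^{1/\gamma}\rceil$ copies of $\mN_1$ in series, and use the threshold $K^k$. This takes polynomial time. The network has $m=ke$ edges, and the gap is at least $2^{k\varepsilon/2}\ge2^{m^{1-\gamma}}$.
\end{proof}

The gap is close to the largest possible. Rounding all weights down to powers of $2$ and applying Theorem~\ref{thm:routing} shows that $2^{-m}R(\mN)\le A(\mN)\le R(\mN)$ for every network.

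By the time hierarchy theorems, an $\NEXP$-hard problem lies neither in NP nor in coNP. Together with Theorem~\ref{thm:routing}, this gives an unconditional dichotomy.

\begin{corollary}
Let $1\in\mA$. If $\mA$ is geometric, the ambiguity of an $\mA$-network is found by a shortest path computation. Otherwise it cannot be computed in polynomial time, and neither upper nor lower bounds on it have, in general, certificates that can be checked in time polynomial in the size of the input.
\end{corollary}

The hardness carries over to networks with arbitrary honest set structures, which include the case where everybody is honest. It also applies to databases. A \emph{degree constraint} on a binary relation bounds the number of values of one attribute that occur with any one value of the other.

\begin{corollary}\label{cor:join}
It is $\NEXP$-hard to compute the largest possible size of a join of one unary relation with a single entry and of binary relations under degree constraints, even if all degree bounds lie in $\{1,2,3\}$.
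\end{corollary}

\begin{proof}
Given a $\{1,2,3\}$-network, take one attribute for each player, and put the unary relation on $t$. For each edge $u\edge{a}v$, take a relation that allows at most $a$ values of $u$ for each value of $v$. For each $v\ne s$, take a relation that allows one value of $v$ for each value of $s$. The tuples of a non-empty join, partitioned by each attribute, form a configuration. Conversely, a configuration gives admissible relations whose values are the blocks and whose entries are the pairs of blocks that meet. Their join has at least $|\Omega|$ tuples. So the largest size is $A(\mN)$.
\end{proof}

\end{document}
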